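# Beating a Finite Automaton in Every Stochastic Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Fortnow and Kimmel showed that in the Big Match a probabilistic polynomial-time player can score $1-\epsilon$ against every deterministic finite automaton. We extend their theorem to all finite stochastic games with limiting average payoff, and we sharpen it in the Big Match. The opponent is a deterministic automaton whose number of states $n$ is unknown. Our results include:

- In the Big Match, the optimal expected stopping time of a strategy that scores $1-\epsilon$ is $\Theta(n+\min\{n,1/\epsilon\}/\epsilon)$.
- In every finite stochastic game, we characterize the best payoff that can be guaranteed against automata. It is computable when the game is rational. In each fixed game, a probabilistic polynomial-time strategy comes within $\epsilon$ of it.
- In each fixed game, a second strategy, which may use exponential time per move, comes within $\epsilon$ of this payoff after a number of rounds polynomial in $n$ and $1/\epsilon$. The degree must grow linearly with the number of states of the game.
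- We determine exactly which games have $\epsilon$-dominant strategies against automata for all $\epsilon>0$.

## 1 Introduction

A thief enters a palace patrolled by a clockwork sentry. He does not know how many gears it has, so a habit that it has kept for a year may be broken tomorrow. Some doors lock behind him, and in some rooms it is dangerous even to stand and watch. How much treasure can he count on, and how hard must he think to get it?

Stochastic games, introduced by Shapley [S], model conflicts in which a move can have lasting consequences. The best known example is Gillette's Big Match [Gi], where the first player (P1) has one chance to stake everything on a guess about the second player (P2). Blackwell and Ferguson [BF] proved that its value is $1/2$. Mertens and Neyman [MN] proved that every finite stochastic game has a value.

P1 can often beat the value when P2 is a finite automaton. In a repeated zero-sum matrix game, Gilboa and Samet [GS] showed that he can hold any automaton to its pure security level, and Fortnow and Whang [FW] studied how efficiently he can play. Fortnow and Kimmel [FK, Theorem 3.3] treated the Big Match. Their strategy scores $1-\epsilon$ against every automaton and takes polynomial time per move. When it stakes everything, it does so after an expected number of rounds polynomial in $1/\epsilon$ and the size $n$ of the automaton. The estimate in their proof works out to $O(n^{1.31}/\epsilon)$. They asked for results about general stochastic games.

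We first find the optimal number of rounds in the Big Match, up to an absolute constant. In particular, $O(n+1/\epsilon^2)$ rounds suffice.

Our main theorem covers every finite stochastic game. The Big Match lets P1 watch without risk for as long as he likes, and a general game need not. We show that two fixed tables are nevertheless enough. Given the state and a prediction of P2's move, one table supplies a *safe* mixed move and the other a *bold* move. P1 makes the bold move with a small probability, which he reduces as wrong predictions accumulate. This comes within $\epsilon$ of the best guarantee of any strategy, computable or not, and it takes polynomial time per move. We then bound the rate of convergence and characterize the games in which P1 can be nearly optimal against each automaton separately.

Other restrictions on P2 have been studied recently. Grand-Clément and Vieille [GV] consider stationary opponents in absorbing games. Asta and Avni [AA] consider turn-based graph games in which the opponent follows one of a known finite list of memoryless strategies. Closest to our last theorem is the work of Hunter, Pérez and Raskin [HPR] on regret in deterministic turn-based games. We know of no earlier determination of what can be guaranteed against automata of unknown size in general stochastic games.

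## 2 Preliminaries

A *finite stochastic game* has finite sets $S$ of states, $I$ of moves for P1 and $J$ of moves for P2. In round $r$, at state $s_r$, the players simultaneously choose $i_r$ and $j_r$. P1 receives $a_r=a(s_r,i_r,j_r)\in[0,1]$, and the next state is drawn from $p(\cdot\mid s_r,i_r,j_r)$. Both players see all states and past moves. The game is *rational* if $a$ and $p$ take rational values.

A *strategy* maps histories to distributions on moves. It is *pure* if it never randomizes and *stationary* if it depends only on the current state. The *final payoff* of strategies $\sigma,\tau$ from state $s$ is

$$\pi_s(\sigma,\tau)=E\Big[\limsup_{N\to\infty}\,(a_1+\cdots+a_N)/N\Big].$$

For $y\in\mathbb R^S$, write $Py(s,i,j)=\sum_{s'}p(s'\mid s,i,j)\,y(s')$. We extend $a(s,\cdot,j)$ and $Py(s,\cdot,j)$ linearly to the set $\Delta(I)$ of mixed moves.

The Big Match has the following payoffs. A starred payoff is repeated forever, so the game effectively ends when P1 plays $t$.

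| | $H$ | $T$ |
|---|---|---|
| $h$ | $1$ | $0$ |
| $t$ | $0\star$ | $1\star$ |

An *automaton* $M$ for P2 consists of a finite set $Q$, an initial element of $Q$, and maps $\mathrm{out}:Q\times S\to J$ and $\mathrm{next}:Q\times S\times I\to Q$. In internal state $q$ it plays $\mathrm{out}(q,s_r)$ and then moves to $\mathrm{next}(q,s_r,i_r)$. In the Big Match this is the model of [FK].

We use two closure properties freely. The continuation of an automaton after a history is an automaton. Also, an automaton can follow any pure strategy for a bounded number of rounds and then switch to another automaton, with the time and the new automaton depending on the history. It does so by storing the finitely many histories involved.

The *value against automata* and the *cooperative value* are

$$w(s)=\sup_\sigma\inf_M\pi_s(\sigma,M),\qquad u(s)=\sup_{\sigma,\tau}\pi_s(\sigma,\tau).$$

Let $b_s(M)=\sup_\sigma\pi_s(\sigma,M)$. A strategy $\sigma$ is *$\epsilon$-dominant from $s$* if $\pi_s(\sigma,M)\ge b_s(M)-\epsilon$ for every automaton $M$.

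For every $s$,

$$\max_{x\in\Delta(I)}\min_j Pw(s,x,j)\ \le\ w(s)\ \le\ \min_j\max_i Pw(s,i,j).\tag{1}$$

For the left inequality, P1 plays $x$ and then nearly guarantees $w$ from the next state. For the right, fix $\sigma$. An automaton can play $j$ and then hold each continuation of $\sigma$ to nearly $w$.

In statements about running time, the game and $\epsilon$ are fixed, and an algorithm keeps its memory between rounds. It may toss coins of rational bias and roll finitely many fixed dice that depend only on the game. For rational games our dice have algebraic probabilities, so fair coins simulate them in constant expected time. Logarithms are to base 2.

We need three known results.

**Theorem 2.1** ([S, BK, MN]) *In a finite stochastic game, for each $\lambda\in(0,1)$ the equations*
$$v(s)=\max_{x\in\Delta(I)}\min_j\,[\lambda a(s,x,j)+(1-\lambda)Pv(s,x,j)]$$
*have a unique solution. As $\lambda\to0$ it converges to a vector $\mathrm{val}$. For every $s$ and $\eta>0$, P2 has a strategy $\tau$ with $\pi_s(\sigma,\tau)\le\mathrm{val}(s)+\eta$ for all $\sigma$.* □

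**Theorem 2.2** ([B] with [MN]) *If one player makes all the choices in a finite stochastic game, then, whether he maximizes or minimizes the final payoff, some pure stationary strategy is optimal from every state.* □

In particular, there is a one-state automaton $M^+$ with $b_s(M^+)=u(s)$ for all $s$.

**Theorem 2.3** ([FiW]) *Two infinite sequences with periods $q$ and $q'$ that agree in $q+q'$ consecutive positions are equal.* □

## 3 Results

The first two theorems settle the number of rounds needed in the Big Match. Theorem 3.3 is the extension to all games. The remaining theorems concern convergence and dominance.

In the Big Match, let $\theta$ be the round in which P1 plays $t$, with $\theta=\infty$ if he never does. Put
$$g(n,\epsilon)=n+\frac{\min\{n,1/\epsilon\}}{\epsilon}.$$

**Theorem 3.1** *For $0<\epsilon\le1/4$, P1 has a strategy in the Big Match with final payoff at least $1-\epsilon$ against every automaton. Against an $n$-state automaton, it computes move $r$ in time polynomial in $\min\{n,r\}$. If $\Pr[\theta<\infty]>0$, then $E[\theta\mid\theta<\infty]=O(g(n,\epsilon))$, with an absolute constant.*

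**Proof:** Say that a sequence has *size at most $n$* if it consists of a prefix followed by a repeated cycle, the two having total length at most $n$. Against constant $h$, an $n$-state automaton produces such a sequence $\xi$.

Two sequences of sizes at most $n$ and $n'$ that agree in their first $n+n'$ positions are equal. To see this, discard the positions in the longer prefix and apply Theorem 2.3.

Let $\kappa=\lceil1/\epsilon\rceil$. Put $n_0=\kappa$ and $n_k=2^k\kappa^2$ for $k\ge1$, and put $\rho_k=1/(2^{k+2}\kappa)$ for $k\ge0$. Call a sequence *dense* if at least a $1/(2\kappa)$ fraction of its cycle is $T$. The strategy, which refines that of [FK], is in Figure 1.

> **Stage $k$**, starting with $k=0$:
>
> 1. Play $h$ until at least $2n_k$ rounds have been played in all.
> 2. Find a sequence of size at most $n_k$ that agrees with all of P2's moves so far. If there is none, go to stage $k+1$.
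> 3. Predict P2's moves by this sequence. If it is dense, play $t$ with probability $\rho_k$ at each predicted $T$. In all other cases play $h$. After a wrong prediction, go to stage $k+1$.

*Figure 1: A strategy for the Big Match with stopping time of optimal order.*

Let $K$ be least with $n_K\ge n$. Then $n_K\le2\max\{n,\kappa^2\}$. A wrong sequence adopted in a stage $k<K$ is refuted by round $n_k+n\le2n_K$. In stage $K$, the only sequence that passes step 2 is $\xi$. So unless the game has ended, by round $2n_K$ some stage $k\le K$ has adopted $\xi$, and P1 never leaves that stage.

P1 plays $t$ against $H$ only on a wrong prediction, and each stage has at most one. The probability of this loss is at most $\sum_k\rho_k\le\epsilon/2$. Otherwise he either plays $t$ against $T$ and scores 1, or never plays $t$. The last event has probability zero if $\xi$ is dense, and it pays at least $1-\epsilon/2$ if $\xi$ is not. The final payoff is therefore at least $1-\epsilon$.

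If $\xi$ is not dense, then $\theta\le2n_K$ whenever $\theta$ is finite. Suppose $\xi$ is dense, with a cycle of length $q\le n$ that contains $m$ copies of $T$. Then $q/m\le\min\{n,2\kappa\}$. If the game lasts beyond round $2n_K$, the number $G$ of further $T$'s until it ends is geometric with mean at most $1/\rho_K$. They take at most $q\lceil G/m\rceil$ rounds. In both cases,
$$E[\theta\mid\theta<\infty]\le2n_K+n+\min\{n,2\kappa\}/\rho_K.$$
For $n\le\kappa$ we have $K=0$, and this is $O(n\kappa)$. For $n>\kappa$ it is at most $10n_K+n=O(n+\kappa^2)$. Both bounds are $O(g(n,\epsilon))$.

Finally, step 2 tries $O(n_k^2)$ pairs of prefix and cycle lengths on a history of length between $2n_k$ and $2n_K$. This gives the running time. □

**Theorem 3.2** *Let $0<\epsilon\le1/4$, and suppose $\sigma$ has final payoff at least $1-\epsilon$ against every automaton in the Big Match. For every $n$, there is an automaton with at most $n$ states against which $\Pr[\theta<\infty]\ge1/2$ and $E[\theta\mid\theta<\infty]\ge g(n,\epsilon)/128$.*

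**Proof:** Against $H^{n-1}TTT\cdots$, the final payoff equals $\Pr[n\le\theta<\infty]$. This probability is thus at least $3/4$, and the conditional expectation is at least $3n/4$.

Next let $L=\min\{n,\lfloor1/(2\epsilon)\rfloor\}$, and let P2 repeat $H^{L-1}T$. Unless $\theta$ is a finite multiple of $L$, P1 scores at most $1-1/L$. So $\theta$ is such a multiple with probability at least $1-\epsilon L\ge1/2$.

For each $m$ we have $\Pr[\theta=mL]\le\epsilon$, because another automaton makes the same first $mL-1$ moves and then plays $H$. Hence $\Pr[L/(4\epsilon)<\theta<\infty]\ge1/4$. The conditional expectation is at least $L/(16\epsilon)\ge\min\{n,1/\epsilon\}/(64\epsilon)$. One of the two automata gives the stated bound. □

We now turn to arbitrary games. Consider a table $\alpha:S\times J\to\Delta(I)$ of safe moves and a table $\beta:S\times J\to I$ of bold moves. Their second argument is the predicted move of P2. Put
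$$x^\delta(s,j)=(1-\delta)\alpha(s,j)+\delta\beta(s,j).$$
We say that $(\alpha,\beta)$ *certifies* $z\in[0,1]^S$ if the following hold.

- **(C1)** $Pz(s,\alpha(s,j),j')\ge z(s)$ for all $s,j,j'$.
- **(C2)** $Pz(s,\beta(s,j),j)\ge z(s)$ for all $s,j$.
- **(C3)** For every $\delta\in(0,1)$ there is $\phi\in\mathbb R^S$ such that, for all $s,j$,
$$a(s,x^\delta(s,j),j)+P\phi(s,x^\delta(s,j),j)-\phi(s)\ge z(s).$$

Thus the safe move preserves $z$ whatever P2 does, and the bold move preserves it when the prediction is right. Condition (C3) is the usual inequality of average-reward dynamic programming. It says that, under correct predictions, any positive amount of boldness collects $z$.

**Theorem 3.3** *In every finite stochastic game:*

1. *The vector $w$ is certified, and every certified vector $z$ satisfies $z\le w$.*
2. *For every $\epsilon>0$, P1 has a probabilistic strategy with final payoff at least $w(s)-\epsilon$ from every state $s$ against every automaton. Against an $n$-state automaton, it computes move $r$ in time polynomial in $\min\{n,r\}$.*
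3. *If the game is rational, then $w$ is algebraic, and $w$ and algebraic tables certifying it can be computed from the game.*

In the Big Match, take $\alpha=h$ and let $\beta$ match the prediction. Let $\phi$ be $1/\delta$ at the absorbing state with payoff 1, and 0 elsewhere. This certifies 1 at the initial state and recovers the guarantee of [FK]. In a one-state game the theorem gives $w=\min_j\max_i a(i,j)$, as in [GS]. Prediction is not always so valuable: if the first round of Matching Pennies fixes the payoff forever, then (C1) gives $w=1/2$.

**Proof:** A *predictor* is a function that assigns a guess $\hat\jmath_r\in J$ to each history ending in $s_r$. Round $r$ is a *mistake* if $\hat\jmath_r\ne j_r$. We may assume that $\epsilon<1$ is rational. For $m\ge0$ define
$$\delta_m=\frac{\epsilon}{2^k(k+1)(k+2)},\qquad\text{where }k=\lfloor\log(m+1)\rfloor.$$
Each $k$ occurs $2^k$ times, so $\sum_m\delta_m=\epsilon$. Given tables and a predictor, P1 plays as in Figure 2. The idea of spending a summable sequence of risks on successive mistakes comes from [FK].

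> Set $m:=0$. In each round $r$:
>
> 1. Obtain the prediction $\hat\jmath_r$.
> 2. With probability $\delta_m$ play $\beta(s_r,\hat\jmath_r)$. Otherwise draw a move from $\alpha(s_r,\hat\jmath_r)$.
> 3. If the prediction was wrong, set $m:=m+1$.

*Figure 2: The strategy for a general stochastic game.*

**Lemma 3.4** *Let $(\alpha,\beta)$ certify $z$. Suppose P2 uses a pure strategy against which the predictor makes at most $B$ mistakes on every play. For $m\le B$, let $\phi_m$ satisfy (C3) for $\delta_m$, with $0\le\phi_m\le F$. Then from any state $s$, the strategy of Figure 2 has final payoff at least $z(s)-\epsilon$, and for every $N$,*
$$E\Big[\frac{a_1+\cdots+a_N}{N}\Big]\ge z(s)-\epsilon-\frac{(B+1)(F+1)}{N}.\tag{2}$$

Such $\phi_m$ and $F$ always exist, since adding a constant to $\phi$ preserves (C3).

**Proof:** Let $E_r$ denote expectation given the history through $s_r$. Let $m_r$ count the mistakes before round $r$, and let $e_r$ be the indicator of a mistake in round $r$. Since P2's strategy is pure, that history determines $e_r$.

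On a correct prediction, (C1) and (C2) give $E_rz(s_{r+1})\ge z(s_r)$. On a mistake, (C1) gives $E_rz(s_{r+1})\ge(1-\delta_{m_r})z(s_r)\ge z(s_r)-\delta_{m_r}$. Therefore
$$z(s_r)+\sum_{r'<r}e_{r'}\delta_{m_{r'}}$$
is a submartingale. The sum is nondecreasing and at most $\epsilon$, since each $\delta_m$ enters it at most once. So $Ez(s_r)\ge z(s)-\epsilon$ for all $r$, and $z(s_r)$ converges almost surely to a limit $z_\infty$ with $Ez_\infty\ge z(s)-\epsilon$.

Put $\Phi_r=\phi_{m_r}(s_r)$ and $X_r=a_r+\Phi_{r+1}-\Phi_r-z(s_r)$. On a correct prediction $m_{r+1}=m_r$, so $E_rX_r\ge0$ by (C3). On a mistake, $X_r\ge-(F+1)$. Summing,
$$\sum_{r\le N}a_r\ \ge\ \sum_{r\le N}z(s_r)-F-B(F+1)+\sum_{r\le N}(X_r-E_rX_r).$$
Taking expectations gives (2). The last sum is a martingale with bounded increments, so it is $o(N)$ almost surely. Hence even the lower limit of the average payoff is almost surely at least $z_\infty$. □ Lemma 3.4

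The next lemma is a version of learning by enumeration [Go].

**Lemma 3.5** *There is a predictor that, against any $n$-state automaton, makes at most $2^{O(n\log 2n)}$ mistakes on every play and spends time polynomial in $\min\{n,r\}$ in round $r$.*

**Proof:** List all pairs $(\mathrm{out},\mathrm{next})$ on state sets $\{1,\dots,k\}$, by increasing $k$ and then lexicographically. Keep one pair and a set $U$ of its states, initially all of them. Predict $\mathrm{out}(\min U,s_r)$. After the round, replace $U$ by
$$\{\mathrm{next}(q,s_r,i_r):q\in U,\ \mathrm{out}(q,s_r)=j_r\}.$$
If this is empty, move to the next pair and let $U$ be all its states.

For a fixed pair, $|U|$ never grows, and it falls at each mistake. So a pair with $k$ states causes at most $k$ mistakes. If we reach P2's own pair, then $U$ contains P2's true state from then on, and we never leave that pair. There are $2^{O(n\log2n)}$ pairs with at most $n$ states. The pair used in round $r$ has at most $\min\{n,r\}$ states, which gives the time bound. □ Lemma 3.5

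These two lemmas show that every certified $z$ satisfies $z\le w$. To certify $w$ itself, we introduce an auxiliary game $G_d$ for each map $d:S\to J$.

At a state $s$ of $G_d$, P1 chooses $i\in I$. Simultaneously, P2 either *stays* or *leaves with* some $j'\in J$. If he stays, the payoff and transition are those of $(s,i,d(s))$ in the original game. If he leaves, P1 receives $Pw(s,i,j')$ in this and every later round. With finitely many absorbing states added, this is a finite stochastic game. Let $\mathrm{val}_d$ be its vector from Theorem 2.1.

**Lemma 3.6** *For every $d$ and $s\in S$, $\mathrm{val}_d(s)\ge w(s)$.*

**Proof:** Fix a strategy $\sigma$ in the original game and $\eta>0$. By reading "stay" as the move prescribed by $d$, we may use $\sigma$ in $G_d$. By Theorem 2.1, P2 can hold it to $\mathrm{val}_d(s)+\eta$ there. Since $\sigma$ is fixed, we can fix P2's random choices and obtain a pure strategy $\tau$ that does so. Let $\zeta$ be the round in which $\tau$ leaves. Choose $N$ with $\Pr[N<\zeta<\infty]\le\eta$.

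Define an automaton $M$ as follows. It plays $d$ and simulates $\tau$ during the first $N$ rounds. If $\tau$ leaves with $j'$ in one of them, $M$ plays $j'$ in that round. At the next state $s'$, it switches to an automaton that holds the continuation of $\sigma$ to at most $w(s')+\eta$. One exists by the definition of $w$. If $\tau$ has not left by round $N$, then $M$ plays $d$ forever.

Couple the two games until $\tau$ leaves. If $\zeta=\infty$, their payoffs coincide. If $\zeta\le N$, the conditional expected payoff against $M$ exceeds the payoff in $G_d$ by at most $\eta$. The remaining event has probability at most $\eta$. Thus $\pi_s(\sigma,M)\le\mathrm{val}_d(s)+3\eta$, and $\sigma$ and $\eta$ were arbitrary. □ Lemma 3.6

We obtain the tables by perturbing a limit of discounted optimal moves, a familiar device in stochastic games (see [VT]).

**Lemma 3.7** *The vector $w$ is certified.*

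**Proof:** For $\lambda\in(0,1)$ consider the equations
$$v(s)=\min_j\max_{x\in\Delta(I)}\min\Big\{\lambda a(s,x,j)+(1-\lambda)Pv(s,x,j),\ \min_{j'}Pw(s,x,j')\Big\}.\tag{3}$$
The right side is a contraction of $[0,1]^S$ in the maximum norm, so it has a fixed point $v_\lambda$. The left inequality of (1) gives $v_\lambda\le w$.

Let $d_\lambda(s)$ attain the outer minimum in (3). Then $v_\lambda$ solves the equations of Theorem 2.1 for $G_{d_\lambda}$. Choose $\lambda_k\to0$ along which $d_{\lambda_k}$ is a constant $d$, and write $v_k=v_{\lambda_k}$. Then $v_k\to\mathrm{val}_d$ on $S$. Since $v_k\le w\le\mathrm{val}_d$ by Lemma 3.6, we conclude that $v_k\to w$.

Write $W_k(s,x,j)=\lambda_ka(s,x,j)+(1-\lambda_k)Pv_k(s,x,j)$. By (3), for every $s,j$ there is a mixed move $x_k(s,j)$ with
$$W_k(s,x_k(s,j),j)\ge v_k(s),\qquad Pw(s,x_k(s,j),j')\ge v_k(s)\ \text{ for all }j'.\tag{4}$$
Let $\beta_k(s,j)$ be a pure move maximizing $W_k(s,\cdot,j)$. Pass to a subsequence on which $\beta_k$ is a constant table $\beta$ and $x_k$ converges to a table $\alpha$.

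The second inequality of (4) gives (C1) in the limit. The first gives $W_k(s,\beta(s,j),j)\ge v_k(s)$, which gives (C2) in the limit.

For (C3), fix $\delta\in(0,1)$. For large $k$, we have $x_k(s,j)\ge(1-\delta)\alpha(s,j)$ in every coordinate. Hence
$$x_k(s,j)=(1-\delta)\alpha(s,j)+\delta y$$
for some $y\in\Delta(I)$. Replacing $y$ by $\beta(s,j)$ cannot lower $W_k$, so $W_k(s,x^\delta(s,j),j)\ge v_k(s)$. With $\psi_k=(1-\lambda_k)v_k/\lambda_k$, this reads
$$a(s,x^\delta(s,j),j)+P\psi_k(s,x^\delta(s,j),j)-\psi_k(s)\ge v_k(s).$$
So for this $\delta$ and all large $k$, the linear system in (C3) is solvable with $z=v_k$. The set of $z$ for which it is solvable is a projection of a polyhedron, and is therefore closed. It thus contains $w$. □ Lemma 3.7

This proves part 1. For part 2, run Figure 2 with the tables of Lemma 3.7 and the predictor of Lemma 3.5, and apply Lemma 3.4. The counter $m$ is at most $\min\{r,2^{O(n\log2n)}\}$, so $\delta_m$ can also be computed within the time bound.

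For part 3, fix one of the finitely many tables $\beta$. Conditions (C1)–(C3) form a first-order formula over the reals in $z$ and $\alpha$, with rational coefficients. By part 1, $w$ is then definable as the largest certified vector. Tarski's quantifier elimination [T] shows that it is algebraic and computes it. For some $\beta$, the tables $\alpha$ certifying $w$ form a nonempty set defined over the real algebraic numbers, and the same procedure finds an algebraic point in it. □ Theorem 3.3

It follows that unlimited deterministic computing power does not help P2 to lower P1's guarantee.

**Corollary 3.8** *Let $\mathcal C$ be a countable set of pure strategies containing all automata, such as the set of all recursive strategies. Then $\sup_\sigma\inf_{\tau\in\mathcal C}\pi_s(\sigma,\tau)=w(s)$.*

**Proof:** The left side is at most $w(s)$ because $\mathcal C$ contains the automata. For the converse, list $\mathcal C$ and predict with the first strategy consistent with the history. Against the $k$th strategy this makes fewer than $k$ mistakes. Apply Lemmas 3.4 and 3.7. □

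The predictor of Lemma 3.5 is fast, but it may make exponentially many mistakes. A slower predictor gives convergence in polynomially many rounds.

**Theorem 3.9** *Every finite stochastic game has a constant $C$ with the following property. For $0<\epsilon<1$, P1 has a strategy such that, from every $s$, for every $n$ and against every $n$-state automaton, the final payoff is at least $w(s)-\epsilon$. So is the expected average payoff of the first $N$ rounds, whenever*
$$N\ge C\,\big(n\log^3(2n)/\epsilon\big)^{|S|}.$$

**Proof:** We use the halving method [L]. Let $k$ be the least power of two for which some automaton on $\{1,\dots,k\}$ is consistent with the history. Predict by a plurality vote of all such automata. A mistake eliminates at least half of them, so each $k$ causes $O(k\log2k)$ mistakes. Since $k<2n$ throughout, there are at most $B=O(n\log2n)$ mistakes.

Next we bound $\phi$. For fixed tables certifying $w$, the system in (C3) has the form $A(\delta)\phi\ge c(\delta)$, with entries affine in $\delta$. Constant vectors lie in the kernel of $A(\delta)$, so its rank is at most $|S|-1$.

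A minimal face of the solution set is the set of all solutions of some linearly independent rows taken as equations. Hence a solution can be found by solving a nonsingular square subsystem of order at most $|S|-1$ and setting the other coordinates to zero. In Cramer's rule for this subsystem, the numerators are bounded independently of $\delta$. The denominator is the value of one of finitely many nonzero polynomials in $\delta$ of degree at most $|S|-1$. So there is $\delta^*>0$ such that for all $\delta\le\delta^*$, after adding a constant, we have $0\le\phi\le O(\delta^{1-|S|})$.

Run Figure 2 with a rational parameter between $\frac14\min\{\epsilon,\delta^*\}$ and $\frac12\min\{\epsilon,\delta^*\}$ in place of $\epsilon$. For $m\le B$ we have $1/\delta_m=O(n\log^3(2n)/\epsilon)$. Lemma 3.4 therefore applies with
$$F=O\big((n\log^3(2n)/\epsilon)^{|S|-1}\big).$$
For $C$ large enough and $N$ as stated, the last term of (2) is at most $\epsilon/2$. □

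The exponent of $1/\epsilon$ cannot in general be lowered below $|S|-2$.

**Theorem 3.10** *For every $k\ge1$ there is a game with $k+2$ states, an initial state with $w=1$, and a one-state automaton $M$ with the following property. If $\sigma$ has final payoff at least $1-\epsilon$ against all automata, then its expected average payoff over the first $N$ rounds against $M$ is at most $1/2$ whenever $N<(2k\epsilon)^{-k}$.*

**Proof:** The states are rungs $1,\dots,k$ and two absorbing states, Win and Lose. The payoff is 1 at Win and 0 elsewhere. Play starts on rung 1. P2 plays $H$ or $T$, while P1 either guesses P2's move or passes. A correct guess moves up one rung, or from rung $k$ to Win. A wrong guess leads to Lose, and a pass leads to rung 1.

Passing as the safe move and guessing the prediction as the bold move certify the vector that is 0 at Lose and 1 elsewhere. For (C3), let $\phi$ be zero at the absorbing states, and on each rung let it be minus the expected time to reach Win under correct predictions. So $w=1$ on the rungs.

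Let $M$ always play $T$, and consider the first $N$ rounds against it. Let $A_{l,m}$ be the event that rung $l$ has an $m$th visit and P1 guesses $T$ at that visit. Then $\Pr[A_{l,m}]\le\epsilon$, because another automaton plays $H$ at just that visit.

Let $V_l$ count the visits to rung $l$, and let $V_{k+1}$ indicate a move to Win. Then $V_{l+1}$ is at most the number of events $A_{l,m}$ with $m\le V_l$ that occur. Put $R_l=N(2k\epsilon)^{l-1}$. We have $V_1\le R_1$, and Markov's inequality gives
$$\Pr[V_l\le R_l\text{ and }V_{l+1}>R_{l+1}]\le\frac{\epsilon R_l}{R_{l+1}}=\frac1{2k}.$$
So $\Pr[V_{k+1}>R_{k+1}]\le1/2$. Since $R_{k+1}<1$, P1 reaches Win in these rounds with probability at most $1/2$. □

Finally, we consider dominance. Fortnow and Kimmel's strategy is $\epsilon$-dominant in the Big Match, but they showed that changing one payoff destroys this property. We locate the boundary for all games.

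Call a state *settled* if $w(s)=u(s)$. For $f:S\to I$, the *cut game* is the game in which P1 must follow $f$, and play stops at the first settled state $s$ with final payoff $u(s)$. Let $\ell_f(s)$ be the least final payoff to which an unrestricted P2 can hold P1 in the cut game from $s$.

The condition below compares the worst result of following $f$ with the best result of departing from it. Comparisons of this kind appear in [HPR] and in Li's obvious dominance [Li].

**Theorem 3.11** *In a finite stochastic game, P1 has an $\epsilon$-dominant strategy from $s_1$ for every $\epsilon>0$ if and only if some $f:S\to I$ satisfies*
$$P\ell_f(s,f(s),j)\ge Pu(s,i,j)\qquad\text{for all }j\text{ and all }i\ne f(s)\tag{5}$$
*at every unsettled state $s$ reachable from $s_1$ in the cut game. In that case the strategies can be taken to run in the time of Theorem 3.3. For rational games the condition is decidable.*

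**Proof:** Suppose $f$ satisfies (5). Let P1 follow $f$ until a settled state is reached and then use the strategy of Theorem 3.3. Fix $M$, and let $Y$ be the final payoff of the cut game against $M$. Since $w=u$ at settled states, P1 scores at least $Y-\epsilon$.

Couple any other strategy with $f$ until the state is settled or the strategy departs from $f$. If neither happens, the payoffs agree. At a settled state, the other strategy can expect at most $u$, which is what the cut game pays. If it departs with $i$ while $M$ plays $j$, it can expect at most $Pu(s,i,j)$, whereas the cut game pays at least $P\ell_f(s,f(s),j)$ in expectation. By (5), $b_{s_1}(M)\le Y$. So P1's strategy is $\epsilon$-dominant.

For the converse, let $D$ be the set of states from which $\epsilon$-dominant strategies exist for all $\epsilon>0$, and suppose $s_1\in D$.

**Claim 3.12** *Each $s\in D$ has a move $f(s)$ such that, for every $j$:*

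*(i) $Pw(s,f(s),j)\ge Pu(s,i,j)$ for all $i\ne f(s)$;*

*(ii) $p(D\mid s,f(s),j)=1$.*

**Proof:** Let $\sigma_k$ be $(1/k)$-dominant from $s$. Some move $f(s)$ has probability at least $1/|I|$ in the first round of infinitely many $\sigma_k$. Fix such a $k$ and a move $j$. Let $\sigma_{k,s'}$ be the continuation of $\sigma_k$ after $(s,f(s),j,s')$.

Given any automata $M_{s'}$, let $M$ open with $j$. It continues as $M_{s'}$ if P1 played $f(s)$ and the new state is $s'$, and as $M^+$ after any other move. Conditional on opening with $f(s)$, the strategy $\sigma_k$ scores
$$A=\sum_{s'}p(s'\mid s,f(s),j)\,\pi_{s'}(\sigma_{k,s'},M_{s'}).$$
Conditional on any other opening, it scores at most $b_s(M)$. Dominance therefore gives
$$b_s(M)-A\le|I|/k.\tag{6}$$

We can choose the $M_{s'}$ so that $A\le Pw(s,f(s),j)+1/k$. Also $b_s(M)\ge Pu(s,i,j)$ for $i\ne f(s)$. Letting $k$ grow in (6) proves (i).

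For arbitrary $M_{s'}$, the left side of (6) is at least
$$\sum_{s'}p(s'\mid s,f(s),j)\,\big[b_{s'}(M_{s'})-\pi_{s'}(\sigma_{k,s'},M_{s'})\big],$$
and every term is nonnegative. So if $s'$ has probability $q>0$, then $\sigma_{k,s'}$ is $(|I|/(kq))$-dominant from $s'$. Letting $k$ grow proves (ii). □ Claim 3.12

Extend $f$ arbitrarily outside $D$.

**Claim 3.13** *$\ell_f\ge w$ on $D$.*

**Proof:** By Theorem 2.2, P2 has an optimal pure stationary strategy $d$ in the cut game. Started in $D$, the resulting Markov chain stays in $D$ by (ii). By (i) and $u\ge w$, the move $f(s)$ maximizes $Pw(s,\cdot,j)$. The right inequality of (1) then shows that $w$ is a submartingale along the chain. In particular, $w$ is constant on each recurrent class.

At settled states the cut game pays $w$. It therefore suffices to show that on each recurrent class $R\subseteq D$ of unsettled states, the long-run average payoff is at least the constant value $c$ of $w$ on $R$. Suppose not. Choose $\gamma>0$ so that this average is at most $c-\gamma$ and $u\ge c+\gamma$ on $R$.

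Let $\sigma$ be $\epsilon$-dominant from some $s\in R$, and let P2 play $d$. Play stays in $R$ while P1 follows $f$. By (i), his first departure from $f$ yields at most $c$ in expectation, whatever happens afterward. Never departing yields at most $c-\gamma$. Since $b_s(d)\ge w(s)=c$, the probability that he never departs is at most $\epsilon/\gamma$. So for some $N$, the probability of no departure in the first $N$ rounds is at most $2\epsilon/\gamma$.

Now let $M$ play $d$ for $N$ rounds and then switch to $M^+$. Then $\pi_s(\sigma,M)\le c+2\epsilon/\gamma$. But following $f$ for $N$ rounds and then cooperating shows that $b_s(M)\ge c+\gamma$. For small $\epsilon$, this contradicts dominance. □ Claim 3.13

By (ii), all states reachable from $s_1$ in the cut game lie in $D$. Claim 3.13 and (i) now give (5).

In a rational game, $w$ is computable by Theorem 3.3. By Theorem 2.2, $u$ and each $\ell_f$ are computable by examining finitely many Markov chains. So we can test every $f$. □ Theorem 3.11

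In the Big Match the initial state is settled, so the condition holds vacuously. The Big Match II of [FK], rescaled to $[0,1]$, pays $\frac12\star$ for $(t,T)$. Its initial state is unsettled, since $w\le1/2<1=u$. There (5) fails for $f=h$ at $j=T$, and for $f=t$ at $j=H$.

## 4 Conclusion and Open Questions

In every finite stochastic game, a predictor, a mistake counter and two fixed tables guarantee nearly as much against automata as any strategy can. In the Big Match, one strategy is fast both per move and in the number of rounds. For general games we obtained these two properties with different predictors. We leave open which games allow both at once.

We also do not know the complexity of computing $w$ when the game is part of the input. Finally, our proofs use the fact that P2 is deterministic. It would be interesting to find the corresponding characterization for probabilistic automata.

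## References

[AA] E. Asta and G. Avni, "Playing Against a Partially-Known Opponent," arXiv:2611.36347, 2026.

[BK] T. Bewley and E. Kohlberg, "The Asymptotic Theory of Stochastic Games," Mathematics of Operations Research, 1976, Vol. 1, pp. 197-208.

[B] D. Blackwell, "Discrete Dynamic Programming," Annals of Mathematical Statistics, 1962, Vol. 33, pp. 719-726.

[BF] D. Blackwell and T. S. Ferguson, "The Big Match," Annals of Mathematical Statistics, 1968, Vol. 39, pp. 159-163.

[FiW] N. J. Fine and H. S. Wilf, "Uniqueness Theorems for Periodic Functions," Proc. AMS, 1965, Vol. 16, pp. 109-114.

[FK] L. Fortnow and P. Kimmel, "Beating a Finite Automaton in the Big Match," Proc. 7th TARK, 1998.

[FW] L. Fortnow and D. Whang, "Optimality and Domination in Repeated Games with Bounded Players," Proc. 26th STOC, 1994, pp. 741-749.

[GS] I. Gilboa and D. Samet, "Bounded Versus Unbounded Rationality: The Tyranny of the Weak," Games and Economic Behavior, 1989, Vol. 1, pp. 213-221.

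[Gi] D. Gillette, "Stochastic Games with Zero Stop Probabilities," Contributions to the Theory of Games, Vol. III, Princeton University Press, 1957, pp. 179-187.

[Go] E. M. Gold, "Language Identification in the Limit," Information and Control, 1967, Vol. 10, pp. 447-474.

[GV] J. Grand-Clément and N. Vieille, "Playing Against a Stationary Opponent," arXiv:2503.15346, 2025.

[HPR] P. Hunter, G. A. Pérez and J.-F. Raskin, "Reactive Synthesis Without Regret," arXiv:1504.01708, 2015.

[Li] S. Li, "Obviously Strategy-Proof Mechanisms," American Economic Review, 2017, Vol. 107, pp. 3257-3287.

[L] N. Littlestone, "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," Machine Learning, 1988, Vol. 2, pp. 285-318.

[MN] J.-F. Mertens and A. Neyman, "Stochastic Games," International Journal of Game Theory, 1981, Vol. 10, pp. 53-66.

[S] L. S. Shapley, "Stochastic Games," Proc. Nat. Acad. Sci., 1953, Vol. 39, pp. 1095-1100.

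[T] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

[VT] O. J. Vrieze and F. Thuijsman, "On Equilibria in Repeated Games with Absorbing States," International Journal of Game Theory, 1989, Vol. 18, pp. 293-310.
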